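# A Cube-root Barrier for Online Submodular Maximization with Independent Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online unconstrained maximization of submodular functions $f_t:2^{[n]}\to[0,1]$ over $T$ rounds with full information. Harvey, Liaw and Soma obtained expected $1/2$-regret $O(\sqrt{nT})$ with online double greedy. That algorithm is a *product player*: in each round it fixes a probability for every element and then rounds the elements independently. We determine the optimal regret of such players for all $T\ge n\ge2$.

- Every product player, whatever its running time, has expected $1/2$-regret $\Omega(n^{2/3}T^{1/3})$ against an adversary that sees its probabilities but not its current coins. For online double greedy with any deterministic subroutines, a fixed sequence of functions forces this regret.
- A polynomial-time product player has expected $1/2$-regret $O(n^{2/3}T^{1/3})$ against all such adversaries, without knowing $T$.

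The same rate is the minimax $1/2$-regret of deterministic players for $[0,1]$-valued DR-submodular functions on the cube.

## 1 Introduction

A function $f$ on the subsets of $V=[n]$ is *submodular* if each marginal $\partial_if(S):=f(S\cup i)-f(S\setminus i)$ is nonincreasing in $S$. For maximizing a nonnegative submodular function without constraints, double greedy achieves ratio $1/2$ [2], and any larger constant requires exponentially many queries [6].

The online problem lasts $T$ rounds. In round $t$, a player chooses a random set $S_t\subseteq V$, and an adversary that does not see $S_t$ chooses a submodular $f_t:2^V\to[0,1]$. The player earns $f_t(S_t)$ and then receives a value oracle for $f_t$. Its $\alpha$-regret is

$$\operatorname{Reg}_\alpha(T):=\alpha\max_{O\subseteq V}\sum_{t=1}^Tf_t(O)-\sum_{t=1}^Tf_t(S_t).$$

Roughgarden and Wang [13] introduced online double greedy and proved that its expected $1/2$-regret is $O(n\sqrt T)$. Harvey, Liaw and Soma [9] replaced its subroutines and obtained $O(\sqrt{nT})$. To our knowledge, this is the best published bound for a polynomial-time player.

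We ask how much further this approach can go. The usual $\sqrt T$ lower bounds of online learning do not apply, because exponential weights over all $2^n$ sets has $1/2$-regret at most $n$ (Appendix A). However, online double greedy differs from exponential weights, and from offline double greedy, in one important way: it fixes all its probabilities before tossing any coin.

A *product player* chooses $x_t\in[0,1]^n$ as a possibly randomized function of the past. It then puts each $i$ in $S_t$ with probability $x_{t,i}$, using fresh independent coins. An *adaptive* adversary may use everything determined before these coins, including $x_t$. An *oblivious* adversary fixes its sequence in advance. We show that independent rounding alone forces polynomial growth in $T$, and we find the exact order.

Table 1: Expected $1/2$-regret for $T\ge n\ge2$.

| setting | earlier bounds | **this paper** |
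|---|---|---|
| polynomial-time upper bound | $O(\sqrt{nT})$ [9] | $O(n^{2/3}T^{1/3})$, Theorem 4.1 |
| all product players, adaptive adversary | none known from below | $\Omega(n^{2/3}T^{1/3})$, Theorem 3.1 |
| online double greedy with any deterministic subroutines, oblivious adversary | none known from below | $\Omega(n^{2/3}T^{1/3})$, Theorem 3.1 |
| DR-submodular functions on the cube | $O(\sqrt T)$ dependence on $T$ [1, 14] | $\Theta(n^{2/3}T^{1/3})$ for deterministic players, Theorem 4.2 |

### 1.1 Our contribution

Throughout, $n\ge2$ and $0\le\varepsilon\le1/32$. Define

$$\Lambda_\varepsilon:=\min\{T,\ n^{2/3}T^{1/3},\ n/\sqrt\varepsilon\},$$

where the last term is omitted if $\varepsilon=0$.

- The minimax expected $(1/2-\varepsilon)$-regret of product players against adaptive adversaries is $\Theta(\Lambda_\varepsilon)$. The lower bound needs no computational assumption, and each function it uses is zero or the cut function of one directed edge.
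- One polynomial-time algorithm attains this bound for all $T$ and $\varepsilon$ at once. Its guarantee is first-order: the $1/2$-regret is $O(n+n^{2/3}G^{1/3})$, where $G\le T$ is its expected reward. Against oblivious adversaries, $O(n\log n)$ queries per round suffice.
- The lower bound tolerates limited correlation. Suppose that the elements are controlled by separate agents with unlimited private randomness and $B$ shared secret bits. An adversary that sees only past sets still forces regret $\Omega(\Lambda_\varepsilon)-B/2$.

Our lower bounds do not cover players that correlate the elements freely. Our algorithm is a product player, but its feedback differs from that of online double greedy.

### 1.2 Technical overview

Both bounds come from one quadratic term. Consider the two opposite edges between elements $a$ and $b$. If the player includes $a$ and $b$ with probabilities $1/2+\delta$ and $1/2-\delta$, the edges pay $1/4\pm\delta+\delta^2$. So the player faces a linear prediction problem with a bonus $\delta^2$ for committing to a side.

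**Lower bound.** The adversary tracks the difference $Z$ between the numbers of times it has used the two edges. It chooses the next edge by comparing $\delta$ with $Z/(4L^2)$, for a parameter $L$. If $|Z|$ reaches $L$, the comparator gains $\Omega(L)$. Until then, the player loses $\Omega(1/L^2)$ per round in an amortized sense. Each pair of elements therefore yields regret $\Omega(L)$ within $L^3$ rounds.

**Upper bound.** We solve the one-dimensional game with a bonus at a cube-root rate. The main work is to show that every submodular function supplies this bonus. The double greedy inequality has a known quadratic slack [4], but that slack can be tiny in a coordinate whose gradient is large. We prove that such coordinates are paid for by $f(\emptyset)+f(V)$, unless the function rises steeply near $\emptyset$ or $V$. A random restriction, stopped at the right time, removes any steep rise at no cost in expectation.

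### 1.3 Related work

The closest works are [9, 13]. Niazadeh et al. [12] apply Blackwell approachability to a broad class of greedy algorithms, also at rate $\sqrt T$. Thang and Srivastav [14] and Aggarwal and Lu [1] obtain ratio $1/2$ and rate $\sqrt T$ for DR-submodular functions on the cube. Zhou et al. [16] exploit slack in double greedy to prove instance-dependent logarithmic bounds for stochastic bandits.

Our upper bound starts from the "three-line inequality" that Ene and Nguyen [4, Lemma 3.1] use for offline parallel maximization. They credit an independent derivation to Quinn and Aggarwal, and an earlier use of the slack to Li, Liu and Vondrák [10]. The same linearization is used for bandits in [17], and its rounding map is familiar from maximum directed cut [15]. Ene and Nguyen also prove moment bounds related to our Lemma 4.9.

Our random restriction is in the spirit of the initialization steps in [3, 5]. The accounting for shared bits follows the entropy method for repeated games [8, 11].

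### 1.4 Organization

Section 2 fixes notation and recalls online double greedy. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. The appendices contain the remaining proofs.

## 2 Preliminaries

Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The random set $R(x)$ contains each $i$ independently with probability $x_i$. The multilinear extension of $f$ is $F(x)=\mathbf E f(R(x))$, and it satisfies $\partial_iF(x)=\mathbf E\,\partial_if(R(x))$.

Let $\mathcal D$ be the class of continuously differentiable $F:[0,1]^n\to[0,1]$ that are *DR-submodular*, meaning that $y\le y'$ implies $\nabla F(y)\ge\nabla F(y')$. Such functions are concave along nonnegative and along nonpositive directions. The multilinear extension of every submodular $f:2^V\to[0,1]$ lies in $\mathcal D$. The following fact is proved in Appendix A.

**Fact 2.1.** *For $F\in\mathcal D$ and $y\in[0,1]^n$,*

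$$\sum_iy_i(\partial_iF(y))^+\le F(y)\qquad\text{and}\qquad\sum_i(1-y_i)(\partial_iF(y))^-\le F(y).$$

**Online double greedy.** This is the product player in which a subroutine $\mathcal A_i$ computes $x_{t,i}$ from its own past feedback. The feedback to $\mathcal A_i$ in round $t$ is

$$(\Delta^{\rm in}_{t,i},\Delta^{\rm out}_{t,i})=(\partial_if_t(X),\,-\partial_if_t(Y)),\qquad X=S_t\cap[i-1],\quad Y=X\cup\{i,\dots,n\}.$$

The analyses in [9, 13] bound the regret by the sum over $i$ of the *balance regrets*

$$\max\Big\{\sum_t(1-x_{t,i})\Delta^{\rm in}_{t,i},\ \sum_tx_{t,i}\Delta^{\rm out}_{t,i}\Big\}-\frac12\sum_t\big(x_{t,i}\Delta^{\rm in}_{t,i}+(1-x_{t,i})\Delta^{\rm out}_{t,i}\big).\tag{2.1}$$

For $T\ge n$, that sum can be $\Omega(\sqrt{nT})$ whatever the subroutines are (Appendix A). Section 4 therefore needs a different reduction.

## 3 Lower bound for independent rounding

The *arc* $a\to b$ is the submodular function $S\mapsto\mathbf 1[a\in S,\ b\notin S]$. In this section, the player may know $T$ and $\varepsilon$ and may use unlimited computation.

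**Theorem 3.1.** *Let $n\ge2$, $T\ge1$ and $0\le\varepsilon\le1/32$. In each case below, an adversary using only arcs and the zero function forces $\mathbf E\operatorname{Reg}_{1/2-\varepsilon}(T)\ge\Lambda_\varepsilon/1100$.*

1. *The player is any product player, and the adversary is adaptive.*
2. *The player is a product player whose $x_t$ is determined by $f_1,\dots,f_{t-1}$, and the adversary is oblivious.*
3. *The player is online double greedy with arbitrary deterministic subroutines, and the adversary is oblivious.*

A *team with $B$ shared bits* has independent seeds $\omega_0,\omega_1,\dots,\omega_n$, where $\omega_0$ takes at most $2^B$ values. Whether $i\in S_t$ is a function of $\omega_0$, $\omega_i$ and the history $(S_s,f_s)_{s<t}$. For example, online double greedy with independently randomized subroutines is a team with $B=0$.

**Theorem 3.2.** *Let $n,T,\varepsilon$ be as in Theorem 3.1. Against any team with $B$ shared bits, an adversary that sees only the past sets forces $\mathbf E\operatorname{Reg}_{1/2-\varepsilon}(T)\ge\Lambda_\varepsilon/1100-B/2$.*

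Both theorems use the same adversary. The last step for Theorem 3.2 is in Appendix B.

### 3.1 The adversary

Let $\mathcal H_t$ denote the adversary's *view* when it chooses $f_t$. We use three views: the empty view, $(x_1,\dots,x_t)$, and $(S_1,\dots,S_{t-1})$. The joint law of $(\mathcal H_t,S_t)$ depends only on the player and on the adversary's rules for earlier rounds. Thus Algorithm 1 is well defined by induction on $t$. With the empty view, it produces a fixed sequence.

---

**Algorithm 1** Adversary with integer parameters $m,L\ge1$

For each phase $j=1,\dots,m$, set $(a,b)=(2j-1,2j)$ and $Z=0$. Repeat the following round until $|Z|=L$ or the phase has lasted $L^3$ rounds.

1. Let $p=\Pr[a\in S_t\mid\mathcal H_t]$ and $q=\Pr[b\in S_t\mid\mathcal H_t]$.
2. If $(p-q)/2\le Z/(4L^2)$, play $a\to b$ and set $\xi=1$. Otherwise, play $b\to a$ and set $\xi=-1$.
3. Replace $Z$ by $Z+\xi$.

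After phase $m$, play the zero function.

---

### 3.2 Analysis

Let $c_t$ be the covariance of $\mathbf 1[a\in S_t]$ and $\mathbf 1[b\in S_t]$ given $\mathcal H_t$, for the pair in use in round $t$. Set $c_t=0$ after phase $m$. The next lemma holds for every player, so only negative correlation can escape it.

**Lemma 3.3.** *If $2m\le n$, $mL^3\le T$ and $0\le\varepsilon\le1/(32L^2)$, then Algorithm 1 forces*

$$\mathbf E\operatorname{Reg}_{1/2-\varepsilon}(T)\ge\frac{mL}{32}+\sum_{t=1}^T\mathbf E\,c_t.$$

*Proof.* Let $\mu_t=\mathbf E[f_t(S_t)\mid\mathcal H_t]+c_t$. During a phase, $\mu_t=p(1-q)$ if $\xi=1$, and $\mu_t=q(1-p)$ if $\xi=-1$.

Put $\delta=(p-q)/2$ and $y=Z/(4L^2)$, using the value of $Z$ before the update. The choice of $\xi$ ensures $0\le\frac12+\xi\delta\le\frac12+\xi y$. By the AM–GM inequality and $|Z|\le L$,

$$\mu_t\le\Big(\frac12+\xi\delta\Big)^2\le\frac14+\xi y+y^2\le\frac14+\frac{(Z+\xi)^2-Z^2-1}{8L^2}+\frac1{16L^2}.$$

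Now suppose that the phase lasts $\tau$ rounds, and let $Z$ be its final counter. Telescoping gives

$$\sum_{t\text{ in the phase}}\mu_t\le\frac\tau4+\frac{Z^2}{8L^2}-\frac{\tau}{16L^2}.$$

One of $\{a\}$ and $\{b\}$ earns $(\tau+|Z|)/2$ in this phase. That amount is at most $\tau$, so

$$\Big(\frac12-\varepsilon\Big)\frac{\tau+|Z|}2-\sum_{t\text{ in the phase}}\mu_t\ \ge\ \frac{|Z|}4-\frac{Z^2}{8L^2}+\frac{\tau}{16L^2}-\varepsilon\tau\ \ge\ \frac{|Z|}8+\frac\tau{32L^2}.$$

The right side is at least $L/32$, because $|Z|=L$ or $\tau=L^3$. The pairs are disjoint, so one comparator can make the better choice in every phase. Sum over the phases and take expectations. $\square$

We apply the lemma with

$$m=\min\{\lfloor n/2\rfloor,T\},\qquad L=\big\lfloor\min\{(T/m)^{1/3},(32\varepsilon)^{-1/2}\}\big\rfloor\ge1.$$

If $m=T$, then $mL\ge\Lambda_\varepsilon$. Otherwise $m\ge n/3$, and

$$mL\ge\frac12\min\Big\{(n/3)^{2/3}T^{1/3},\ \frac{n}{3\sqrt{32\varepsilon}}\Big\}\ge\frac{\Lambda_\varepsilon}{34}.$$

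In both cases,

$$\mathbf E\operatorname{Reg}_{1/2-\varepsilon}(T)\ge\frac{\Lambda_\varepsilon}{1100}+\sum_t\mathbf E\,c_t.\tag{3.1}$$

*Proof of Theorem 3.1.* It suffices to choose a view for which every $c_t$ is zero. In case 1, the view $(x_1,\dots,x_t)$ has this property. In case 2, the empty view does.

In case 3, again use the empty view. For a pair $(a,b)$, the feedback to $\mathcal A_a$ is $(1,0)$ on $a\to b$, is $(0,1)$ on $b\to a$, and is $(0,0)$ on every other function played. None of these values depends on the coins, so $x_{t,a}$ is deterministic. The event $a\in S_t$ then depends only on a fresh coin, and it is independent of $b\in S_t$. $\square$

## 4 A matching upper bound

**Theorem 4.1.** *Algorithm 2 is a product player that uses neither $T$ nor $\varepsilon$. It makes $O(M_t\,n\log n)$ value queries in round $t$ and runs in polynomial time for either of the following choices:*

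- *$M_t=1$, if the adversary is oblivious;*
- *$M_t=\lceil(t/n)^{1/3}\rceil$, if the adversary is adaptive.*

*In both cases, for every $T$ and with $G=\mathbf E\sum_{t\le T}f_t(S_t)$,*

$$\mathbf E\operatorname{Reg}_{1/2}(T)=O(n+n^{2/3}G^{1/3}).$$

*Moreover, $\mathbf E\operatorname{Reg}_{1/2-\varepsilon}(T)=O(\Lambda_\varepsilon)$ for all $0\le\varepsilon\le1/32$.*

Running times count oracle calls, arithmetic operations and uniform samples at unit cost.

In the *continuous game*, the player chooses $x_t\in[0,1]^n$, earns $F_t(x_t)$ for some $F_t\in\mathcal D$, and then learns $F_t$ completely. The comparator ranges over $[0,1]^n$. Appendix C proves the following theorem with the same tools.

**Theorem 4.2.** *For $n\ge2$, $T\ge1$ and $0\le\varepsilon\le1/32$, the minimax $(1/2-\varepsilon)$-regret of deterministic players in the continuous game is $\Theta(\Lambda_\varepsilon)$.*

### 4.1 The algorithm and the bonus subproblem

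Fix $\kappa=1/1000$. We have not optimized constants.

**Definition 4.3** (Bonus subproblem). *In each round, a learner chooses $z_t\in[-1,1]$ and then receives a number $h_t$ with $h_t^2\le800$. Its regret is*

$$r(T):=\Big|\sum_{t\le T}h_t\Big|-\sum_{t\le T}\big(h_tz_t+\kappa h_t^2z_t^2\big).$$

**Lemma 4.4.** *A deterministic learner using $O(1)$ operations per round guarantees $r(T)=O\big(1+(\sum_{t\le T}h_t^2)^{1/3}\big)$ for every sequence and every $T$.*

The next lemma reduces submodular maximization to $n$ bonus subproblems.

**Lemma 4.5.** *Let $f:2^V\to[0,1]$ be submodular, let $z\in[-1,1]^n$, and let $x=\frac12\mathbf 1+\frac14z$. Algorithm 3 makes $O(n\log n)$ queries and returns a random $h\in[-1,1]^n$ with $\mathbf E\|h\|_2^2\le800F(x)$. For every $O\subseteq V$, with $u=2\mathbf 1_O-\mathbf 1$,*

$$2f(O)-4F(x)\le\sum_i\mathbf E\big[h_i(u_i-z_i)-\kappa h_i^2z_i^2\big].\tag{4.1}$$

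---

**Algorithm 2** Product player

Start learners $\mathcal B_1,\dots,\mathcal B_n$ from Lemma 4.4. In round $t$:

1. Obtain $z_{t,i}$ from each $\mathcal B_i$, and set $x_t=\frac12\mathbf 1+\frac14z_t$.
2. Play $S_t\sim R(x_t)$ and receive $f_t$.
3. Let $h_t$ be the average of $M_t$ independent runs of Algorithm 3 on $(f_t,x_t)$.
4. Send $h_{t,i}$ to $\mathcal B_i$ for each $i$.

---

*Proof of Theorem 4.1.* Let $\mathbf E_t$ condition on everything up to and including the choice of $x_t$ and $f_t$. Put $\gamma_t=\mathbf EF_t(x_t)\in[0,1]$, so that $G=\sum_t\gamma_t$.

Averaging independent runs preserves means and does not increase second moments. Hence the conclusions of Lemma 4.5 hold for $h_t$ under $\mathbf E_t$, for all $O$ simultaneously. Let $u^*$ be the sign vector of a best set in hindsight, and let $N=\sum_t(\mathbf E_th_t-h_t)$. Summing (4.1) and taking expectations gives

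$$4\,\mathbf E\operatorname{Reg}_{1/2}(T)\le\sum_i\mathbf E\,r_i(T)+\mathbf E\langle N,u^*\rangle,$$

where $r_i$ is the regret of $\mathcal B_i$. We have $\sum_{t,i}\mathbf Eh_{t,i}^2\le800G$. By Lemma 4.4 and concavity of the cube root,

$$\sum_i\mathbf E\,r_i(T)=O(n+n^{2/3}G^{1/3}).$$

If the adversary is oblivious, $u^*$ is fixed and $\mathbf E\langle N,u^*\rangle=0$. In the adaptive case, orthogonality of martingale differences gives

$$\mathbf E\|N\|_2^2\le800\sum_t\frac{\gamma_t}{M_t}\le800\,n^{1/3}\sum_t\gamma_tt^{-1/3}\le800\,n^{1/3}\int_0^Gy^{-1/3}\,dy=1200\,n^{1/3}G^{2/3}.$$

The third inequality uses $\gamma_1+\dots+\gamma_t\le t$. Thus $\mathbf E\langle N,u^*\rangle\le\sqrt{n\,\mathbf E\|N\|_2^2}=O(n^{2/3}G^{1/3})$, which proves the first bound.

For the second bound, use $\operatorname{Reg}_{1/2-\varepsilon}=(1-2\varepsilon)\operatorname{Reg}_{1/2}-2\varepsilon\sum_tf_t(S_t)$. For an absolute constant $C$, this gives

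$$\mathbf E\operatorname{Reg}_{1/2-\varepsilon}(T)\le Cn+\big(Cn^{2/3}G^{1/3}-2\varepsilon G\big).$$

The right side is $O(n^{2/3}T^{1/3})$ when $T\ge n$. For $\varepsilon>0$ it is also $O(n/\sqrt\varepsilon)$, since the bracket is positive only if $G^{1/3}<n^{1/3}\sqrt{C/(2\varepsilon)}$. When $T<n$, the regret is at most $T=\Lambda_\varepsilon$. $\square$

### 4.2 Cube-root regret and proof of Lemma 4.4

The learner raises its learning rate as $|z_t|$ grows, and the bonus pays for the increase.

*Proof of Lemma 4.4.* Fix $\rho\in(0,1]$, let $\ell=2/(\kappa\rho)$, and define the continuous function

$$\varphi(y)=\begin{cases}\dfrac{\rho y}{\ell-|y|}&\text{if }|y|\le\ell/(1+\rho),\\[2mm]\operatorname{sign}(y)&\text{otherwise.}\end{cases}$$

Consider the learner that plays $z_t=\varphi(\sum_{s<t}h_s)$. Let $Q=\rho^2+\varphi^2$. Inside the central interval,

$$\varphi'=\frac\kappa2(\rho+|\varphi|)^2\le\kappa Q,$$

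and outside it $\varphi'=0$. Hence $|Q'|\le2\kappa Q$ almost everywhere. Over a distance of at most $\sqrt{800}<29$, the value of $Q$ therefore changes by a factor of at most $e^{58\kappa}<2$.

Let $\Phi(y)=\int_0^y\varphi$. For $h^2\le800$, Taylor's formula with integral remainder gives

$$\Phi(y+h)-\Phi(y)\le h\varphi(y)+\kappa h^2\big(\rho^2+\varphi(y)^2\big).$$

Also $\Phi(0)=0$ and $\Phi(y)\ge|y|-\ell$. Summing over the rounds, we get

$$r(T)\le\frac2{\kappa\rho}+\kappa\rho^2\sum_{t\le T}h_t^2.\tag{4.2}$$

Now restart this learner in epochs $j=0,1,\dots$, using $\rho=2^{-j}$ in epoch $j$. End the epoch as soon as its own sum of $h_t^2$ reaches $8^j$. That sum never exceeds $8^j+800$, so (4.2) bounds the regret on any prefix of the epoch by $2001\cdot2^j$.

By the triangle inequality, regret is subadditive over epochs. If round $T$ lies in epoch $J$, then $r(T)\le2001\cdot2^{J+1}$. Finally, either $J=0$ or $8^{J-1}\le\sum_{t\le T}h_t^2$. $\square$

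### 4.3 Tame functions

Fix $F\in\mathcal D$ and $x=\frac12\mathbf 1+\frac14z$ with $z\in[-1,1]^n$. For $s\in[0,1]$, let

$$X(s)=sx,\qquad Y(s)=sx+(1-s)\mathbf 1,\qquad H(s)=F(X(s))+F(Y(s)).$$

The function $H$ is concave, and $H(1)=2F(x)$. Put

$$a_i(s)=\partial_iF(X(s)),\qquad b_i(s)=\partial_iF(Y(s)),\qquad d_i=\partial_iF(x).$$

Then $a_i(s)\ge d_i\ge b_i(s)$, and the gap $w_i(s)=a_i(s)-b_i(s)$ is nonincreasing in $s$. Define

$$W_i=\int_0^1w_i(s)\,ds,\qquad g_i=\int_0^1\big((1-x_i)a_i(s)+x_ib_i(s)\big)\,ds,\qquad v_i=d_i^2+32W_i.$$

**Definition 4.6.** *$F$ is* tame at $x$ *if $H(s)\le H(0)+24s$ for all $s\in[0,1]$.*

**Lemma 4.7.** *We have $g_i^2\le v_i$ and $\sum_iv_i\le800F(x)$. If $F$ is tame at $x$, then for every $o\in[0,1]^n$, with $u=2o-\mathbf 1$,*

$$2F(o)+\frac12H(0)-4F(x)\le\sum_i\big[g_i(u_i-z_i)-\kappa v_iz_i^2\big].$$

*Proof.* **Step 1: the three-line inequality.** This is [4, Lemma 3.1]; we include the argument for a fractional $o$. The point $O(s)=sx+(1-s)o$ lies between $X(s)$ and $Y(s)$. Since $o_i-x_i=o_i(1-x_i)-(1-o_i)x_i$,

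$$-\frac d{ds}F(O(s))\le\sum_i\big[o_i(1-x_i)a_i-(1-o_i)x_ib_i\big].$$

Comparing the coefficients of $a_i$ and $b_i$ shows that the $i$th term equals

$$\frac12(u_i-z_i)\big((1-x_i)a_i+x_ib_i\big)+\frac12\big(x_ia_i-(1-x_i)b_i\big)-\frac18z_i^2w_i.$$

The middle terms sum to $H'(s)/2$. Integrating over $[0,1]$ and doubling gives

$$2F(o)+H(0)-4F(x)\le\sum_ig_i(u_i-z_i)-\frac14\sum_iz_i^2W_i.\tag{4.3}$$

**Step 2: size bounds.** Since $x\in[1/4,3/4]^n$, Fact 2.1 gives $|d_i|\le4$ and $\sum_i|d_i|\le8F(x)$. Moreover,

$$w_i\le4\big[x_i(a_i-d_i)+(1-x_i)(d_i-b_i)\big].$$

Summing and integrating,

$$\sum_iW_i\le4\Big[H(1)-H(0)+\sum_i(1-2x_i)d_i\Big]\le24F(x).$$

Therefore $\sum_iv_i\le(4\cdot8+32\cdot24)F(x)=800F(x)$. Also $|g_i-d_i|\le W_i$, so $g_i^2\le d_i^2+W_i(2|d_i|+W_i)\le v_i$.

**Step 3: a large derivative forces a large gap.** Every coordinate of $Y(s)$ and of $\mathbf 1-X(s)$ is at least $1/4$. By Fact 2.1, both $b_i(s)$ and $-a_i(s)$ are at most $4H(s)$. Use $w_i\ge d_i-b_i$ if $d_i\ge0$, and $w_i\ge a_i-d_i$ otherwise. Together with tameness, this gives

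$$w_i(s)\ge|d_i|-4H(s)\ge|d_i|-4H(0)-96s.$$

We have $w_i\ge0$, and the right side is negative at $s=1$. Integrating its positive part gives

$$192\,W_i\ge\big((|d_i|-4H(0))^+\big)^2\ge d_i^2-8H(0)|d_i|.$$

Thus $v_i\le224W_i+8H(0)|d_i|$. Since $z_i^2\le1$ and $\sum_i|d_i|\le8$,

$$\kappa\sum_iv_iz_i^2\le\frac{224}{1000}\sum_iz_i^2W_i+\frac{64}{1000}H(0)\le\frac14\sum_iz_i^2W_i+\frac12H(0).$$

Combining this with (4.3) proves the lemma. $\square$

### 4.4 Random restrictions and proof of Lemma 4.5

Lemma 4.7 has a spare term $H(0)/2$ on its left side. We spend it on making the function tame.

---

**Algorithm 3** Feedback for $(f,x)$

1. Draw a uniformly random ordering of $V$ and, independently, $R\sim R(x)$. Let $K_j$ consist of the first $j$ elements. For $0\le j\le n$, define
$$f^j(S)=f\big((S\setminus K_j)\cup(R\cap K_j)\big),\qquad P_j=\sum_i\big[(\partial_if^j(\emptyset))^++(\partial_if^j(V))^-\big].$$
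2. Find $\tau=\min\{j:P_j\le30\}$ by binary search, and set $\tilde f=f^\tau$.
3. With fresh randomness, draw $s$ uniformly from $[0,1]$. Then draw $K\sim R(s\mathbf 1)$ and $U\sim R(x)$ independently.
4. Return the vector with entries
$$h_i=(1-x_i)\,\partial_i\tilde f(U\cap K)+x_i\,\partial_i\tilde f\big(U\cup(V\setminus K)\big).$$

---

Each $f^j$ is submodular with values in $[0,1]$, and the elements of $K_j$ contribute zero to $P_j$. For any other element, the two marginals in $P_j$ are those of $f$ at $R\cap K_j$ and at $R\cup(V\setminus K_j)$. The first set grows with $j$ and the second shrinks. By submodularity, $P_j$ is nonincreasing, and $P_n=0$. Binary search is therefore valid, and the algorithm makes $O(n\log n)$ queries.

**Lemma 4.8.** *The multilinear extension $\tilde F$ of $\tilde f$ is always tame at $x$, and $\mathbf E\tilde F(x)=F(x)$. For every $O\subseteq V$,*

$$f(O)\le\mathbf E\Big[\tilde f(O)+\frac14\big(\tilde f(\emptyset)+\tilde f(V)\big)\Big].$$

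*Proof.* Let $\tilde H$ be the function $H$ associated with $\tilde F$. It is concave and satisfies $\tilde H'(0)\le\frac34P_\tau\le24$, so $\tilde F$ is tame.

Let $\mathcal F_j$ record the first $j$ elements and their membership in $R$. Then $\tau$ is a bounded stopping time. The multilinear extension of $f^j$ at $x$ equals $\mathbf E[f(R)\mid\mathcal F_j]$, so optional stopping gives $\mathbf E\tilde F(x)=F(x)$.

For the last claim, condition on $\mathcal F_j$ with $j<\tau$. The next element $i$ is uniform in $V\setminus K_j$. Given $i$, the value $f^j(O)$ is replaced by $f^j(O\triangle\{i\})$ with probability at most $3/4$, and is otherwise unchanged. Fact 2.1 at $\mathbf 1_O$ gives

$$\sum_i\big(f^j(O)-f^j(O\triangle\{i\})\big)^+\le2.$$

Hence the expected change in $f^j(O)$ is at least $-\frac{3}{2(n-j)}$.

Fact 2.1 at $\mathbf 0$ and $\mathbf 1$ gives $\sum_i[(\partial_if^j(\emptyset))^-+(\partial_if^j(V))^+]\le2$. Since $P_j>30$, the expected change in $f^j(\emptyset)+f^j(V)$ is

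$$\frac1{n-j}\sum_i\big[x_i\,\partial_if^j(\emptyset)-(1-x_i)\,\partial_if^j(V)\big]\ge\frac{P_j/4-3/2}{n-j}\ge\frac6{n-j}.$$

It follows that $f^j(O)+\frac14(f^j(\emptyset)+f^j(V))$, stopped at $\tau$, is a submartingale. Its initial value is at least $f(O)$. $\square$

We also need the bonus to cover the sampling noise. The next lemma is proved in Appendix C.

**Lemma 4.9.** *Condition on $\tilde f$, and define $g_i$ and $v_i$ from $\tilde F$. Then $|h_i|\le1$, $\mathbf Eh_i=g_i$ and $\mathbf Eh_i^2\le v_i$.*

*Proof of Lemma 4.5.* Apply Lemma 4.7 to $\tilde F$ with $o=\mathbf 1_O$, and then apply Lemma 4.9. We obtain $\mathbf E[\|h\|_2^2\mid\tilde f]\le800\tilde F(x)$ and

$$2\tilde f(O)+\frac12\big(\tilde f(\emptyset)+\tilde f(V)\big)-4\tilde F(x)\le\sum_i\mathbf E\big[h_i(u_i-z_i)-\kappa h_i^2z_i^2\ \big|\ \tilde f\big].$$

Take expectations over $\tilde f$ and use Lemma 4.8. $\square$

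## Broader Impact

These results concern mathematical limits of a learning model, and we expect no direct societal effects.

## A Standard facts

*Proof of Fact 2.1.* If $y'\le y$ or $y'\ge y$, concavity along the segment gives

$$0\le F(y')\le F(y)+\langle\nabla F(y),y'-y\rangle.$$

For the first bound, obtain $y'$ by lowering to $0$ every coordinate with a positive derivative. For the second, raise to $1$ every coordinate with a negative derivative. $\square$

**Exponential weights** [7]. Play $S$ with probability proportional to $2^{\sum_{s<t}f_s(S)}$, and let $e_t$ be the mean of $f_t$ under this distribution. Since $2^y\le1+y$ on $[0,1]$, the total weight grows by a factor of at most $1+e_t$ in round $t$. Hence

$$\sum_te_t\ge(\ln2)\Big(\max_O\sum_tf_t(O)-n\Big),$$

and the expected $1/2$-regret is at most $n\ln2$.

**Balance regrets.** Let $T\ge n$ and cycle through the elements. In a round assigned to $i$, draw a uniform sign $\xi_t$. Play $\mathbf 1[i\in S]$ if $\xi_t=1$, and $\mathbf 1[i\notin S]$ otherwise. Subroutine $\mathcal A_i$ receives $(\xi_t,-\xi_t)$ in its own rounds and $(0,0)$ in all others.

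All three sums in (2.1) have mean zero, and the first two differ by the sum of the signs assigned to $i$. So (2.1) has expectation $\frac12\mathbf E|\sum\xi_t|=\Omega(\sqrt{T/n})$. The total over $i$ is $\Omega(\sqrt{nT})$.

## B Additional proofs from Section 3

*Proof of Theorem 3.2.* Run Algorithm 1 with the view $S_{<t}=(S_1,\dots,S_{t-1})$. The functions played so far are determined by this view.

Fix a history $\eta$ of positive probability and a value of $\omega_0$. The event $S_{<t}=\eta$ says that each agent $i$, given the successive prefixes of $\eta$, makes the decisions recorded in $\eta$. This is an intersection of $n$ events, the $i$th of which depends only on $\omega_i$. The private seeds therefore remain independent given $\omega_0$ and $S_{<t}$.

Now condition on $S_{<t}=\eta$. For the pair $(a,b)$ in use, let $P_a$ and $P_b$ be the inclusion probabilities given also $\omega_0$. By the conditional independence just shown, $c_t=\operatorname{Cov}(P_a,P_b)$. Measure information in nats. For $i\in\{a,b\}$, Pinsker's inequality and data processing give

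$$2\operatorname{Var}(P_i)\le I\big(\omega_0;\mathbf 1[i\in S_t]\mid S_{<t}=\eta\big)\le I(\omega_0;S_t\mid S_{<t}=\eta).$$

By Cauchy–Schwarz and the chain rule,

$$\sum_t\mathbf E|c_t|\le\frac12\sum_tI(\omega_0;S_t\mid S_{<t})=\frac12I(\omega_0;S_1,\dots,S_T)\le\frac{B\ln2}2.$$

Substituting this into (3.1) proves the theorem. $\square$

## C Additional proofs from Section 4

### C.1 Proof of Lemma 4.9

Let $\psi=\partial_i\tilde f$, a nonincreasing set function with values in $[-1,1]$. Write $\bar K=V\setminus K$. Given $s$, the sets $U\cap K$ and $U\cup\bar K$ have the laws of $R(X(s))$ and $R(Y(s))$. This proves $|h_i|\le1$ and $\mathbf Eh_i=g_i$.

Both $h_i$ and $\psi(U)$ lie in the interval $[\psi(U\cup\bar K),\psi(U\cap K)]$, whose expected length is $W_i$. Hence

$$\mathbf E|h_i-\psi(U)|\le W_i.$$

Let $U'$ be an independent copy of $U$, let $J$ be an independent uniformly random subset of $V$, and put $U''=(U\cap J)\cup(U'\setminus J)$. Both $U$ and $U''$ lie between $U\cap J$ and $U\cup\bar J$, so

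$$\mathbf E|\psi(U)-\psi(U'')|\le w_i(1/2).$$

Exchanging $J$ and $\bar J$ gives the same bound for $U'$ and $U''$. We have $d_i=\mathbf E\psi(U')$, and $w_i$ is nonnegative and nonincreasing. Therefore

$$\mathbf E|\psi(U)-d_i|\le\mathbf E|\psi(U)-\psi(U')|\le2w_i(1/2)\le4W_i.$$

Thus $\mathbf E|h_i-d_i|\le5W_i$. Since $|h_i+d_i|\le2$, we conclude that $\mathbf Eh_i^2\le d_i^2+10W_i\le v_i$. $\square$

### C.2 Proof of Theorem 4.2

**Lower bound.** Give a deterministic continuous player the multilinear extensions of the functions $f_t$, and round its points independently. This produces a product player as in case 2 of Theorem 3.1, with expected reward $F_t(x_t)$ in round $t$. The lower bound follows.

**Upper bound.** We replace the random restriction by a deterministic one. Given $F\in\mathcal D$ and $x\in[1/4,3/4]^n$, let $\sigma$ be the largest $s\in[0,1]$ with $H(s)\ge8s$. Since $H$ is continuous with values in $[0,2]$, we have $\sigma\le1/4$ and $H(\sigma)=8\sigma$. Define

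$$\tilde F(y)=F(\sigma x+(1-\sigma)y).$$

Then $\tilde F\in\mathcal D$ and $\tilde F(x)=F(x)$. The function $\tilde F$ is tame at $x$, because

$$\tilde H(s)=H(\sigma+(1-\sigma)s)\le8\sigma+8s=\tilde H(0)+8s.$$

For $o\in[0,1]^n$, the map $(\alpha,\beta)\mapsto F(o+\alpha(x-o)^+-\beta(x-o)^-)$ is nonnegative on $[0,1]^2$ and concave in each variable. Its value at $(\sigma,\sigma)$ is $\tilde F(o)$, so $\tilde F(o)\ge(1-\sigma)^2F(o)$. Consequently,

$$F(o)\le\tilde F(o)+2\sigma=\tilde F(o)+\frac14\tilde H(0).\tag{C.1}$$

Run Algorithm 2, but play $x_t$ itself and let $h_t$ be the exact vector $g$ of $\tilde F_t$ at $x_t$. Lemma 4.7 gives $\|h_t\|_2^2\le800F_t(x_t)$, so this is valid feedback for the bonus subproblems. That lemma and (C.1) also give

$$2F_t(o)-4F_t(x_t)\le\sum_i\big[h_{t,i}(2o_i-1-z_{t,i})-\kappa h_{t,i}^2z_{t,i}^2\big].$$

Sum over $t$ and apply Lemma 4.4. With $G=\sum_tF_t(x_t)$, we obtain

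$$4\operatorname{Reg}_{1/2}(T)\le\sum_ir_i(T)=O(n+n^{2/3}G^{1/3}).$$

The last step in the proof of Theorem 4.1 now gives $\operatorname{Reg}_{1/2-\varepsilon}(T)=O(\Lambda_\varepsilon)$. $\square$
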